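\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Sharp sparsity thresholds for empirical quadrature rules on Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how far below the rank of the data an empirical quadrature rule can be compressed when the data are Gaussian. We consider $R$ functions, $N$ candidate nodes and the tolerance $(R/N)^\lambda$, where $R\to\infty$ and $N/R$ is a large constant. To leading order, the sparsest rule has $R\lambda/(1+\lambda)$ nodes, while the sparsest rule that a stable method can find has $R(1-e^{-\lambda})$ nodes. A method is stable if resampling one random node changes its output by a vanishing relative amount. Both values are attained with non-negative weights, the second by a greedy algorithm, and negative weights improve neither. The lower bounds extend to subgaussian data with bounded density. The one for stable methods applies to normalized polynomial methods of degree $o(R)$ and, for Gaussian data, to any fixed number of regularized \texttt{FOCUSS} iterations with clipped reweighting.
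\end{abstract}

{\bf Keywords: }Sparse quadrature rules, greedy algorithms, \texttt{FOCUSS} algorithm, random matrices, algorithmic stability, overlap gap property.

\section{Background and motivations}

The purpose of this work is to find how many nodes are needed to approximate the integrals
\[
I_k=\int_\Omega f_k(x)\,\mathrm{d}\pi(x),\qquad k=1,\dots,R,
\]
by a quadrature rule supported on a few out of $N$ given nodes. In model order reduction the $f_k$ are the dominant modes of a family of parametrized integrands, and the number of nodes sets the cost of the online phase.

By Carath\'eodory's theorem, any non-negative rule can be reduced to $R+1$ nodes without changing the computed integrals. Once an error is tolerated, fewer nodes may suffice. Such rules are sought by greedy selection \cite{AKJ,HCF}, by linear programming \cite{PY}, and by $\ell^p$-quasi-norm minimization with the \texttt{FOCUSS} algorithm, as proposed by Manucci, Aguado and Borzacchiello \cite{MAB}. The error estimate in \cite{MAB} does not say how many nodes the tolerance saves, and the three approaches are compared there by experiment. This leaves two questions. How much sparser than the rank is the best rule? Can an optimization method get closer to it than greedy selection does?

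We answer both questions for Gaussian data, the second within the class of stable methods. Let the tolerance be $(R/N)^\lambda$ and allow $\kappa R$ nodes, with $0<\kappa<1$. If $N/R$ is a sufficiently large constant, depending on $\kappa$ and $\lambda$, the following statements hold with probability tending to one as $R\to\infty$.
\begin{enumerate}
\item If $\kappa<\lambda/(1+\lambda)$, no rule exists (Theorem \ref{thm:exist}).
\item If $\lambda/(1+\lambda)<\kappa<1-e^{-\lambda}$, non-negative rules exist (Theorem \ref{thm:exist}), but any given stable method fails to find a rule, even one with weights of both signs (Theorem \ref{thm:main}).
\item If $\kappa>1-e^{-\lambda}$, a stable greedy algorithm finds a non-negative rule in polynomial time (Theorem \ref{thm:greedy}).
\end{enumerate}
The second statement is our main result. Of the $R$ nodes, a fraction $1/(1+\lambda)$ could be saved, but stable methods save only the fraction $e^{-\lambda}$.

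In the worst case, sparsest solutions are hard to compute and to approximate \cite{Nat,FKT}. These results do not concern typical data. Recent work on positive rules with random nodes \cite{Hay,NSU} addresses convergence rates rather than the selection of a sparsest subset. For sparse approximation, a counting bound of the kind used in the first statement is given in \cite{FRGR}. The closest work is that of Nakanishi-Ohno, Obuchi, Okada and Kabashima \cite{NOOK}. They computed the optimal error for Gaussian dictionaries by the non-rigorous replica method and compared it with the error of several algorithms. Barriers are known for regression with binary coefficients \cite{GZ}. We are not aware of an earlier sharp algorithmic threshold for sparse approximation with real coefficients.

Our lower bound belongs to the overlap gap method of Gamarnik and Sudan \cite{GS}. It uses a sequence of solutions, each adding a controlled number of new indices, as in Wein \cite{Wein}, and a positive correlation argument along a resampling chain, as in Huang and Sellke \cite{HS}. The difficulty here is that real weights spread over many orders of magnitude. The new observation is that a rule below the greedy threshold must have a range of magnitudes containing too few weights. Truncating the rule at that range leads to the exact constant.

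\section{Problem formulation}

Let $\pi$ be a probability measure. After subtracting constants we may assume that $I_k=0$ for every $k$. We collect the data in the matrix $A\in\RR^{R\times N}$ with columns $a_i=(f_1(x_i),\dots,f_R(x_i))^T$. Given $0<\kappa<1$, $\lambda>0$ and $L>0$, we set
\[
N=\lceil e^LR\rceil,\qquad K=\lfloor\kappa R\rfloor,\qquad \varepsilon=e^{-\lambda L}.
\]
A \emph{rule} is a vector $y\in\RR^N$ such that
\begin{equation}\label{eq:rule}
\sum_iy_i=1,\qquad \|y\|_{\ell^0}\le K,\qquad \|Ay\|\le\varepsilon .
\end{equation}
Here $\|\cdot\|$ is the Euclidean or the spectral norm. With the constraint $y\ge0$ added, this is the problem of \cite{MAB} for a full order rule that integrates the $f_k$ exactly.

We assume that the columns are independent copies of a vector $a$ such that, for a constant $B$,
\begin{equation}\label{eq:H}
a\text{ has a density bounded by }B^R,\qquad \EE e^{\langle a,v\rangle}\le e^{B^2\|v\|^2/2}\quad\forall v\in\RR^R.
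\end{equation}
The data are \emph{Gaussian} if $a$ is a standard normal vector. Condition \eqref{eq:H} describes data with no structure beyond their rank. It excludes smooth integrands on a domain of fixed dimension.

A \emph{method} is a sequence, indexed by $R$, of measurable maps $F:\RR^{R\times N}\to\RR^N$. It \emph{succeeds} on $A$ if
\[
\big\|F(A)-y/\|y\|\big\|\le\varepsilon\qquad\text{for some rule }y.
\]
An algorithm returning weights $y$ is identified with $F=y/\|y\|$. The slack allows for a final rounding.

A \emph{resampling step} replaces one column, chosen uniformly at random, by an independent copy of $a$. We write $A^{(m)}$ for the matrix obtained after $m$ independent steps. A method is \emph{stable} if
\begin{equation}\label{eq:stable}
\|F(A)-F(A^{(1)})\|\to0\quad\text{in probability as }R\to\infty .
\end{equation}
No rate is required in \eqref{eq:stable}, and the running time is unrestricted.

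Throughout, $L$ is fixed and sufficiently large in terms of $\kappa,\lambda,B$, and $R$ is large in terms of $L$. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on $\kappa,\lambda,B$. The symbols $o_P$, $O_P$ and the words ``with high probability'' refer to $R\to\infty$ with $L$ fixed, while $o_L(1)$ tends to zero as $L\to\infty$. We write $y_S$ for the restriction of $y$ to $S$ and $A_S$ for the corresponding columns. We use the standard fact \cite{DS} that the singular values of a standard Gaussian $n\times k$ matrix, $k\le n$, lie between $\sqrt n-\sqrt k-t$ and $\sqrt n+\sqrt k+t$ with probability at least $1-2e^{-t^2/2}$.

\section{From the full rule to a sparse rule by greedy selection}

In this section the data are Gaussian and $1-e^{-\lambda}<\kappa'<\kappa$, with $\kappa'$ the midpoint of this interval.

\subsection{The algorithm}

Each step selects, from a fresh batch, the nodes that are well aligned against the residual. Sparse regression codes are encoded in a similar way \cite{VST}. The unwanted part of the update is then reduced by least squares on older nodes, whose weights are large enough to absorb the correction. Set
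\[
T=\lceil L^2\rceil,\quad \Lambda=\lceil L^{3/2}\rceil,\quad \beta=\kappa'/T,\quad d_t=1-\beta(t-\Lambda)_++1/L .
\]
For a standard normal variable $\xi$, define $\tau$ by $\PP(\xi>\tau)=2\kappa'e^{-L}$ and let $\bar\tau=\EE[\xi\mid\xi>\tau]$. Then $\bar\tau^2=(2+o_L(1))L$.

Reserve $T$ disjoint batches of $\lfloor N/(2T)\rfloor$ nodes. Let $y_0$ have equal weights, of sum one, on $\lfloor R/L\rfloor$ other nodes. Writing $\rho_t=\|Ay_t\|$, do the following for $t=1,\dots,T$.
\begin{enumerate}
\item Set $v=-Ay_{t-1}/\rho_{t-1}$, and let $S_t$ be the set of nodes $i$ in batch $t$ with $\langle a_i,v\rangle>\tau$.
\item Set $s=\sum_{i\in S_t}a_i$ and $g=s-\langle s,v\rangle v$.
\item Let $\tilde A$ be $A$ with all columns outside $\bigcup_{t'\le t-\Lambda}S_{t'}$ set to zero, and let $H=\tilde A^T(\tilde A\tilde A^T+(R/L)I)^{-1}$.
\item Update
\[
y_t=y_{t-1}+c_t(\one_{S_t}-Hg),\qquad c_t=\frac{\rho_{t-1}\bar\tau}{R(d_t+\beta\bar\tau^2)} .
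\]
\end{enumerate}
The output is the positive part $y_T^+$ divided by the sum of its entries. The main cost is that of $T$ regularized least squares problems.

\subsection{Accuracy, positivity and stability}

\begin{lemma}\label{lem:step}
For every $t$ we have $|S_t|=(\beta+o_P(1))R$ and, with high probability,
\[
\frac14\le\frac{\rho_t^2}{\rho_{t-1}^2}\le\frac{d_t}{d_t+\beta\bar\tau^2}+o_P(1).
\]
\end{lemma}

\begin{proof}
Batch $t$ is independent of $v$ and $H$. The law of large numbers gives the size of $S_t$, and also $\langle s,v\rangle=(\beta\bar\tau+o_P(1))R$. Conditionally on the past and on the numbers $\langle a_i,v\rangle$ in batch $t$,
\begin{equation}\label{eq:g}
g\sim\mathcal N\big(0,|S_t|(I-vv^T)\big).
\end{equation}

In every selected column, replace the component along the vector $v$ of its step by a fresh standard normal variable. Given the sizes of the selected sets, the resulting columns are independent standard Gaussian vectors. Hence the $k$ nonzero columns of $\tilde A$ differ from a standard Gaussian matrix by a matrix of rank at most $T$. With high probability, at least $k-T$ singular values of $\tilde A$ therefore exceed $(1-\sqrt\kappa)\sqrt R$. The matrix
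\[
E=I-AH=(R/L)\big(\tilde A\tilde A^T+(R/L)I\big)^{-1}
\]
thus satisfies $\|E\|\le1$ and $\tr E^2\le R-k+T+R/L=(d_t+o_P(1))R$.

By \eqref{eq:g}, $\|Eg\|^2=|S_t|(\tr E^2+O_P(\sqrt R))$ and $\langle v,Eg\rangle=O_P(\sqrt R)$. Since
\[
Ay_t=\big(c_t\langle s,v\rangle-\rho_{t-1}\big)v+c_tEg,
\]
we obtain
\[
\frac{\rho_t^2}{\rho_{t-1}^2}=\frac{d_t^2+\beta\bar\tau^2\tr E^2/R}{(d_t+\beta\bar\tau^2)^2}+o_P(1).
\]
Both bounds follow, because $d_t\ge1-\kappa$ and $\beta\bar\tau^2=(2\kappa'+o_L(1))/L$.
\end{proof}

\begin{theorem}\label{thm:greedy}
Let the data be Gaussian, let $\kappa>1-e^{-\lambda}$, and let $L\ge L_0(\kappa,\lambda)$. Then the algorithm is stable, and with high probability it returns a non-negative rule.
\end{theorem}

\begin{proof}
\emph{Accuracy.} We have $\rho_0^2=L+o_P(1)$. Since $\beta\Lambda=o_L(1)$, a Riemann sum gives
\[
\frac12\sum_{t=1}^T\log\Big(1+\frac{\beta\bar\tau^2}{d_t}\Big)=(1+o_L(1))L\log\frac1{1-\kappa'} .
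\]
The last logarithm exceeds $\lambda$. By Lemma \ref{lem:step}, with high probability $\rho_T\le\varepsilon/2$, and the number of nodes used is $(\kappa'+1/L+o_P(1))R\le K$.

\emph{Positivity.} Let $z_t=c_tHg$ be the correction at step $t$. We have $\|H\|^2\le L/(4R)$ and $|S_t|\le2R/L^2$. By \eqref{eq:g}, $z_t$ is conditionally a centred Gaussian vector with covariance at most $c_t^2I$.

Each step contracts the residual by a factor at most $e^{-c/L}$. Hence, for $t\ge t'+\Lambda$,
\[
c_t/c_{t'}\le Ce^{-c\sqrt L}\le1/(LT).
\]
A node in $S_{t'}$ receives the weight $c_{t'}$ and is corrected only at such steps. The negative part of $y_T$ therefore satisfies, entry by entry,
\[
y_T^-\le\sum_t(|z_t|-Lc_t)_+ .
\]
Since $\EE(|\xi|-L)_+^2\le e^{-L^2/2}$, Gaussian concentration bounds the norm of the $t$-th term by $c_t(\sqrt Re^{-L^2/4}+O_P(1))$. With high probability $c_t\le CL/R$ and $\|A\|\le3e^{L/2}\sqrt R$, so
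\[
\|Ay_T^-\|\le CTLe^{L/2-L^2/4}\le\varepsilon/2 .
\]
Thus $\|Ay_T^+\|\le\varepsilon$. The weights of $y_0$ are never changed, so the entries of $y_T^+$ have sum at least one, and normalization does not increase the error.

\emph{Stability.} Primes denote the run on $A'=A^{(1)}$, and $i$ is the resampled position. We show by induction that
\[
\|y_t-y_t'\|=o_P(R^{-1/2}),\qquad |S_t\triangle S_t'|=o_P(R).
\]
We have $y_0=y_0'$, and all iterates have norm $O_P(R^{-1/2})$. As $i$ is uniform and independent of $A'$, the $i$-th entry of $y'_{t-1}$ is $O_P(1/R)$. The induction hypothesis then gives $\|Ay_{t-1}-A'y'_{t-1}\|=o_P(1)$. By the lower bound in Lemma \ref{lem:step}, $\|v-v'\|=o_P(1)$ and $c_t-c_t'=o_P(1/R)$.

Batch $t$ of $A$ is independent of $(v,v')$, so $|S_t\triangle S'_t|=o_P(R)$. It follows that
\[
\|s-s'\|\le\|A\|\,|S_t\triangle S_t'|^{1/2}+\|a_i-a_i'\|=o_P(R).
\]
Since $\|s\|=O_P(R)$, also $\|g-g'\|=o_P(R)$, and so $\|H'(g-g')\|=o_P(\sqrt R)$.

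The matrices $\tilde A$ and $\tilde A'$ differ in $o_P(R)$ columns. Hence $H-H'$ has rank $o_P(R)$, and its norm is at most $\sqrt{L/R}$. It is independent of batch $t$ of $A$, so \eqref{eq:g} gives $\|(H-H')g\|=o_P(\sqrt R)$. This completes the induction. Finally, $\|y_T^+\|\ge R^{-1/2}$, and \eqref{eq:stable} follows.
\end{proof}

\section{Error analysis}

We first determine the sparsest rules and then turn to stable methods. For a rule $y$ we have $\|y\|\ge K^{-1/2}$, so $u=y/\|y\|$ satisfies
\begin{equation}\label{eq:u}
\|u\|=1,\qquad\|u\|_{\ell^0}\le K,\qquad\|Au\|\le\varepsilon\sqrt R .
\end{equation}
The lower bounds use only \eqref{eq:u}. Below, $\bar A$ is a matrix with $n$ independent columns distributed as $a$, where $N\le n\le L^2N$. In particular $\log(en/R)=L+O(\log L)$.

\subsection{The sparsest rules}

\begin{lemma}\label{lem:norm}
With probability at least $1-e^{-R}$, $\|\bar A_S\|\le L\sqrt R$ for all $S$ with $|S|\le R$.
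\end{lemma}

\begin{proof}
For fixed unit vectors $v,z$, condition \eqref{eq:H} gives
\[
\PP(\langle v,\bar A_Sz\rangle>L\sqrt R/2)\le e^{-L^2R/(8B^2)}.
\]
Take a union bound over two $1/4$-nets of size at most $9^R$ and over the at most $e^{2LR}$ sets of size $R$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $G$ have $t\ge1$ independent columns distributed as $a$. Let $E\subset\RR^R$ be a fixed subspace with $t+\dim E\le k<R$, and let $0<h\le1$. The probability that $\|G\|\le L\sqrt R$ and $\dist(Gz,E)\le h\sqrt R$ for some unit vector $z$ is at most $(CL)^Rh^{R-k}$.
\end{lemma}

\begin{proof}
Let $\mathsf M(X)$ be the essential supremum of the density of $X$. Bobkov and Chistyakov \cite{BC} proved that independent vectors in $\RR^R$ satisfy
\[
\mathsf M\Big(\sum_iX_i\Big)^{-2/R}\ge e^{-1}\sum_i\mathsf M(X_i)^{-2/R}.
\]
For a fixed unit vector $z$, the density of $Gz$ is therefore at most $(\sqrt eB)^R$. So $Gz$ lies in a given ball of radius $3h\sqrt R$ with probability at most $(Ch)^R$.

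Take an $(h/L)$-net of the unit sphere of $\RR^t$ and an $h\sqrt R$-net of the ball of radius $L\sqrt R$ in $E$. They can be chosen with at most $(3L/h)^k$ pairs $(z,w)$ of net points. On the event in question, $\|Gz-w\|\le3h\sqrt R$ for one of these pairs.
\end{proof}

For existence we need a continuous version of the spread lemma of \cite{ALWZ,FKNP}. The proof adapts the planting argument of \cite{MNSZ}.

\begin{lemma}\label{lem:spread}
Let $\gamma$ be a probability measure on $\RR^R$, let $X$ be a random $R\times K$ matrix, and let $\mathcal G$ be a Borel set of matrices. Suppose that, as measures,
\begin{equation}\label{eq:spread}
\PP(X\in\mathcal G,\ X_I\in\cdot\,)\le Q^{|I|}\gamma^{\otimes I}\qquad\forall I\subset\{1,\dots,K\}.
\end{equation}
For each of the $K$ positions draw $r\ell$ independent candidates from $\gamma$, where $\ell\ge16Q$. With probability at least $\PP(X\in\mathcal G)-r2^{1-2^{-r}K}$, some matrix in $\mathcal G$ has a candidate in all but at most $2^{-r}K$ positions.
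\end{lemma}

\begin{proof}
Take $X$ independent of the candidates. Reveal these in $r$ rounds, with $\ell$ per position in each round. A family $(x_i)_{i\in J}$ is \emph{$t$-completable} if it extends to a matrix in $\mathcal G$ by candidates from the first $t$ rounds. We construct sets $J_t$ with $|J_t|\le2^{-t}K$ such that $X_{J_t}$ is $t$-completable. We start from $J_0=\{1,\dots,K\}$ and declare failure if $X\notin\mathcal G$.

Condition on the candidates of the rounds before $t$, and put $j=2^{1-t}K$. Let $f_J$ be the density of $X_J$ with respect to $\gamma^{\otimes J}$, on the event that there has been no failure and $J_{t-1}=J$. Choose $f_J$ to vanish on families that are not $(t-1)$-completable. By \eqref{eq:spread}, almost everywhere,
\begin{equation}\label{eq:marg}
\sum_{J\supset I}\int f_J\,\mathrm d\gamma^{\otimes(J\setminus I)}\le Q^{|I|}.
\end{equation}

In the array of round $t$, overwrite one uniformly chosen candidate by $X_i$ at each position $i\in J_{t-1}$. On the event of no failure, the resulting array $W$ has density
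\[
Z(W)=\sum_J\ell^{-|J|}\sum_{\sigma\in\{1,\dots,\ell\}^J}f_J\big((W_{i,\sigma_i})_{i\in J}\big)
\]
with respect to $\gamma^{\otimes K\ell}$. Hence the probability of no failure and $Z\le2^{-j/2}$ is at most $2^{-j/2}$.

For each term of $Z$, let $I\subset J_{t-1}$ be the set of positions where it uses an overwritten entry. Integrating out the other entries and using \eqref{eq:marg}, the terms with a given $I$ have total expectation at most $(Q/\ell)^{|I|}$. The terms with $|I|>j/2$ thus have total expectation at most $2^j16^{-j/2}=2^{-j}$. Their sum exceeds $2^{-j/2}$ with probability at most $2^{-j/2}$.

Outside these two events, some term with $|I|\le j/2$ is positive. Then $X_I$ is $t$-completable, and we take $J_t=I$. Otherwise we declare failure. Summing the failure probabilities over the rounds proves the lemma.
\end{proof}

\begin{theorem}\label{thm:exist}
Let $L\ge L_0(\kappa,\lambda,B)$. If $\kappa<\lambda/(1+\lambda)$ and \eqref{eq:H} holds, then with high probability there is no rule. If $\kappa>\lambda/(1+\lambda)$ and the data are Gaussian, then with high probability there is a non-negative rule.
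\end{theorem}

\begin{proof}
By Lemmas \ref{lem:norm} and \ref{lem:ball}, the probability that \eqref{eq:u} has a solution is at most
\[
e^{-R}+\binom NK(CL)^R\varepsilon^{R-K}\le e^{-R}+e^{(\kappa-\lambda(1-\kappa))LR+O(R\log L)} .
\]
This proves the first claim.

For the second, choose $0<\eta<1$ with $\lambda(1-\kappa)<(1-\eta)^2\kappa$, and put $Q=e^{(1-\eta)L}$ and $\delta=\varepsilon/L$. Let $y$ be uniform in $[1,2]^K$, let $u=y/\|y\|$, and set
\[
X=G\big(I-(1-\delta)uu^T\big),
\]
where $G$ is an independent standard Gaussian $R\times K$ matrix. Let $\mathcal G$ consist of the matrices $X'$ such that
\begin{itemize}
\item $\|X'\|\le3\sqrt R$;
\item at most one singular value of $X'$ is below $\frac12(1-\sqrt\kappa)\sqrt R$;
\item $\|X'y'\|\le3\delta\sqrt R\|y'\|$ for some $y'\in[1,2]^K$.
\end{itemize}
Since $Xu=\delta Gu$ and $X=G$ on $u^\perp$, we have $X\in\mathcal G$ with high probability. We check \eqref{eq:spread} for the standard Gaussian measure $\gamma$.

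Given $y$, the rows of $X_I$ are independent Gaussian vectors. Their covariance is at most the identity and has determinant at least $\|u_{I^c}\|^2$. For $|I|\le(1-\eta)K$, the density of $X_I$ with respect to $\gamma^{\otimes I}$ is therefore at most
\[
\|u_{I^c}\|^{-R}\le\Big(1+\frac{4|I|}{K-|I|}\Big)^{R/2}\le C^{|I|}\le Q^{|I|}.
\]
For larger $I$ we bound the full density. At $X'\in\mathcal G$ it equals
\[
\delta^{-R}\int_{[1,2]^K}\exp\Big(-\frac{(\delta^{-2}-1)\|X'y\|^2}{2\|y\|^2}\Big)\mathrm dy .
\]
The integrand is at most $\exp(-c\dist(y,\RR w)^2/\delta^2)$, where $w$ is the last right singular vector of $X'$. The density is thus at most
\[
\delta^{-R}\sqrt K(C\delta)^{K-1}=e^{\lambda(1-\kappa)LR+O(R\log L)}\le Q^{(1-\eta)K}.
\]
This bound passes to all marginals, which proves \eqref{eq:spread}.

Apply Lemma \ref{lem:spread} with $r=\lceil L^2\rceil$ and $\ell=\lfloor N/(rK)\rfloor\ge16Q$, using distinct columns of $A$ as candidates. With high probability we obtain $X'\in\mathcal G$, with its vector $y'$, such that all but $2^{-r}K$ columns come from $A$. Delete the other entries of $y'$ and divide by the remaining sum, which is at least $K/2$. The resulting weights are non-negative and have error at most $12(\delta+2^{-r/2})\sqrt{R/K}\le\varepsilon$.
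\end{proof}

\subsection{The limit of stable methods}

Assume \eqref{eq:H} and $\kappa<1-e^{-\lambda}$, that is, $\int_0^\kappa\mathrm dx/(1-x)<\lambda$. We can choose $\theta,\eta\in(0,1)$ and an integer $J$, independent of $L$, such that $\kappa<J\theta<1$ and the numbers
\[
\omega_j=\frac{(1+2\eta)\theta L}{1-j\theta}\qquad\text{satisfy}\qquad\sum_{j=1}^J\omega_j\le\lambda L .
\]
Put $k_j=\lfloor j\theta R\rfloor$. A \emph{type} is a pair $(j,\mu)$ with $1\le j\le J$ and $\mu\in\{1,e^{-1},e^{-2},\dots\}$ such that
\[
\zeta:=e^{1-\omega_j}\mu\ge\varepsilon .
\]
There are at most $J(\lambda L+1)$ types. Order the entries of a vector by decreasing modulus. The vector \emph{has type $(j,\mu)$} if
\begin{enumerate}
\item[(a)] its first $k_{j-1}$ entries have modulus at least $\mu/\sqrt R$;
\item[(b)] the entries after the first $k_j$ have norm at most $\zeta$.
\end{enumerate}

\begin{lemma}\label{lem:type}
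Every unit vector with at most $K$ nonzero entries has a type.
\end{lemma}

\begin{proof}
Let $u_k^*$ be its $k$-th largest modulus. Put $b_0=1$ and
\[
b_j=\max\{\varepsilon,\min\{1,\sqrt R\,u^*_{k_j}\}\},\qquad1\le j\le J.
\]
Since $k_J>K$, we have $b_J=\varepsilon=e^{-\lambda L}$. Hence $b_j\le e^{-\omega_j}b_{j-1}$ for some $j$. Choose the power $\mu$ of $e^{-1}$ with $b_{j-1}/e<\mu\le b_{j-1}$. Then $\zeta\ge b_j\ge\varepsilon$. Property (a) is empty if $j=1$, and otherwise follows from $b_{j-1}>\varepsilon$. Property (b) holds because the norm in question is at most $b_j$.
\end{proof}

Fix an even integer $M\ge2/(\eta\theta)$ and put $h_j=L^5e^{-\omega_j}$. For sets $S_0,\dots,S_M$ of columns of $\bar A$, write
\[
U_\ell=S_0\cup\dots\cup S_\ell,\qquad V_\ell=S_\ell\setminus U_{\ell-1}.
\]
The sets form a \emph{$j$-ladder} if each has at most $k_j$ elements and, for $1\le\ell\le M$,
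\begin{equation}\label{eq:ladder}
|V_\ell|\le(1+\eta)\theta R,\qquad\|\bar Av\|\le h_j\sqrt R\,\|v_{V_\ell}\|
\end{equation}
for some $v$ supported in $S_\ell$ with $v_{V_\ell}\ne0$.

\begin{lemma}\label{lem:ladder}
Fix $j$ and let $r=\lceil R/L\rceil$. With probability at least $1-3e^{-R}$:
\begin{enumerate}
\item[(i)] $\|\bar A_S\|\le L\sqrt R$ whenever $|S|\le R$;
\item[(ii)] $\|\bar Az\|\ge L^{-3/2}\sqrt R\|z\|$ whenever $\|z\|_{\ell^0}\le r$;
\item[(iii)] there is no $j$-ladder.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) is Lemma \ref{lem:norm}. There are at most $e^{3R}$ sets of size $r$. By Lemma \ref{lem:ball}, the probability that (i) holds and (ii) fails is at most
\[
e^{3R}(CL)^RL^{-3(R-r)/2}\le e^{-R}.
\]

For (iii), fix the sets and expose their columns in order. The columns in $V_\ell$ are independent of those in $U_{\ell-1}$. Apply Lemma \ref{lem:ball} with $G=\bar A_{V_\ell}$ and with $E$ the span of the columns in $S_\ell\setminus V_\ell$. The conditional probability that $\|G\|\le L\sqrt R$ and \eqref{eq:ladder} holds is at most
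\[
(CL)^Rh_j^{R-k_j}\le e^{-(1+2\eta)\theta LR+O(R\log L)}.
\]

There are at most $e^{LR+O(R\log L)}$ choices of $S_0$. For each $\ell\ge1$ there are at most $e^{(1+\eta)\theta LR+O(R\log L)}$ choices of $V_\ell$, and at most $2^{MR}$ choices of $S_\ell\cap U_{\ell-1}$. So the probability that (i) holds and a ladder exists is at most
\[
e^{(1-M\eta\theta)LR+O(R\log L)}\le e^{-R}.\qedhere
\]
\end{proof}

Lemma \ref{lem:ladder} does not forbid a single rule, since the choice of $S_0$ may pay for it. It forbids a long sequence of rules that introduce new nodes gradually. We now show that a stable method would produce such a sequence.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H}, $\kappa<1-e^{-\lambda}$ and $L\ge L_0(\kappa,\lambda,B)$. There are $c_1,C_1>0$, depending only on $\kappa,\lambda,B,L$, such that for all large $R$, every method $F$ and every $1\le m\le N$,
\begin{equation}\label{eq:main}
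\PP(F\text{ succeeds})^2\le C_1\Big(e^{-c_1m}+\PP\big(\|F(A)-F(A^{(m)})\|>\varepsilon\big)\Big).
\end{equation}
In particular, the success probability of every stable method tends to zero.
\end{theorem}

\begin{proof}
For a given type, let $\mathcal S$ be the set of matrices $A$ for which some $u$ of that type satisfies \eqref{eq:u} and $\|u-F(A)\|\le\varepsilon$. It is measurable, because the sparse unit vectors of a given type form a compact set. By Lemma \ref{lem:type} we can fix a type $(j,\mu)$ with
\begin{equation}\label{eq:pigeon}
\PP(A\in\mathcal S)\ge\frac{\PP(F\text{ succeeds})}{J(\lambda L+1)}.
\end{equation}
Call a pair $(A,A')$ \emph{good} if $A,A'\in\mathcal S$ and $\|F(A)-F(A')\|\le\varepsilon$. Let $q$ be the probability that $(A,A^{(m)})$ is good.

\emph{Step 1: the resampling chain.} The transition operator of one resampling step is an average of conditional expectations. It is therefore self-adjoint and positive semidefinite on $L^2$, and it fixes constants. Hence $\PP(A,A^{(m)}\in\mathcal S)\ge\PP(A\in\mathcal S)^2$, so that
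\begin{equation}\label{eq:q}
\PP(A\in\mathcal S)^2\le q+\PP\big(\|F(A)-F(A^{(m)})\|>\varepsilon\big).
\end{equation}

Put $T_0=\lceil3LN/m\rceil$, $T=MT_0$ and $A_t=A^{(tm)}$ for $0\le t\le T$. The operator
\[
(\mathcal Qf)(A)=\EE\big[f(A^{(m)})\one\{(A,A^{(m)})\text{ is good}\}\bigm|A\big]
\]
is self-adjoint, by reversibility. Since $T$ is even, Jensen's inequality for the spectral measure gives
\begin{equation}\label{eq:path}
\PP\big((A_{t-1},A_t)\text{ is good for all }1\le t\le T\big)=\langle1,\mathcal Q^T1\rangle\ge q^T .
\end{equation}

Let $\bar A$ consist of all the $N+mT\le L^2N$ columns drawn along the chain. Divide time into $M$ blocks of length $T_0$. The probability that a given block leaves at least $r$ positions untouched is at most
\[
\binom Nr(1-r/N)^{3LN}\le e^{-Lr}\le e^{-R}.
\]
Thus, outside an event of probability $(M+3)e^{-R}$, the conclusions of Lemma \ref{lem:ladder} hold and every block leaves fewer than $r$ positions untouched. We show that in this case the pairs cannot all be good.

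\emph{Step 2: construction of a ladder.} Suppose that they are. Choose a vector $u^t$ witnessing $A_t\in\mathcal S$, and index its entries by the columns of $\bar A$. Then
\[
\|\bar Au^t\|\le\varepsilon\sqrt R,\qquad\|u^t-u^{t-1}\|\le3\varepsilon+2\|u^t_{B_t}\|,
\]
where $B_t$ is the set of columns of $A_t$ that are absent from $A_{t-1}$. The extra term arises because a resampled position corresponds to different columns of $\bar A$ at the two times.

Put $\sigma=\mu/L^3$. As $\omega_j\ge\theta L$, we have $\varepsilon\le\zeta\le\sigma/6$. Let $S^t$ be the set of the $k_j$ largest nonzero entries of $u^t$, or its whole support if that is smaller. Start with $t_0=0$ and $S_0=S^0$. Given $U_{\ell-1}$, let $t_\ell$ be the first $t>t_{\ell-1}$ such that
\[
\|u^t_{U_{\ell-1}^c}\|\ge\sigma,
\]
and set $S_\ell=S^{t_\ell}$.

We check by induction that $t_\ell$ exists and $t_\ell\le\ell T_0$. All columns of $U_{\ell-1}$ were drawn before block $\ell$, so fewer than $r$ of them are present at time $t=\ell T_0$. If $\|u^t_{U^c_{\ell-1}}\|<\sigma$ at that time, then (i) and (ii) would give
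\[
\|\bar Au^t\|\ge\big(L^{-3/2}(1-\sigma)-L\sigma\big)\sqrt R>\varepsilon\sqrt R,
\]
which is false.

Now let $t=t_\ell$ and $U=U_{\ell-1}$. We have $\|u^{t-1}_{U^c}\|<\sigma$, by minimality of $t$, or by (b) if $t-1=t_{\ell-1}$. The columns of $A_t$ outside $B_t$ occupy the same positions in $A_{t-1}$, and on them $u^t$ and $u^{t-1}$ differ by at most $3\varepsilon$ in norm. Therefore
\[
\|u^t_{U^c\setminus B_t}\|\le\sigma+3\varepsilon\le2\sigma .
\]
By (a), at most $4\sigma^2R/\mu^2=4R/L^6$ of the $k_{j-1}$ largest entries of $u^t$ lie outside $U\cup B_t$. Suppose for the moment that $m\le R/L$. Since $|B_t|\le m$,
\[
|V_\ell|\le k_j-k_{j-1}+4R/L^6+m\le(1+\eta)\theta R .
\]
Let $v=u^t_{S_\ell}$. By (b) and (i),
\[
\|v_{V_\ell}\|\ge\sigma-\zeta\ge\sigma/2,\qquad\|\bar Av\|\le(\varepsilon+L\zeta)\sqrt R\le2L\zeta\sqrt R .
\]
As $4L\zeta/\sigma=4eL^4e^{-\omega_j}\le h_j$, condition \eqref{eq:ladder} holds. We have built a $j$-ladder, contrary to (iii).

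\emph{Step 3: conclusion.} For $m\le R/L$, inequality \eqref{eq:path} now gives $q^T\le(M+3)e^{-R}\le e^{-R/2}$. Since $T\le4MLN/m$, we get $q\le e^{-c_1m}$. Together with \eqref{eq:pigeon} and \eqref{eq:q}, this proves \eqref{eq:main} in that range.

For $R/L<m\le N$, only the bound on the contribution of $B_t$ to $|V_\ell|$ must be replaced. Let $\mathcal B$ be the event that, in passing from $A$ to $A^{(m)}$, the outputs satisfy $\|F(A)-F(A^{(m)})\|\le\varepsilon$, both matrices lie in $\mathcal S$, and some witness $u'$ for $A^{(m)}$ has norm at least $\sigma$ on the set $D$ of resampled positions. We claim that $\PP(\mathcal B)\le2e^{-R}$.

Condition on $A\in\mathcal S$ and on $D$, and let $w$ keep the $K$ largest entries of $F(A)$. Then $\|w-F(A)\|\le\varepsilon$. On $\mathcal B$ we have $\|w-u'\|\le3\varepsilon$, so $\|w_D\|\ge\sigma/2$. If $A^{(m)}$ satisfies the conclusion of Lemma \ref{lem:norm}, then also $\|A^{(m)}w\|\le7L\varepsilon\sqrt R$. By the density bound in the proof of Lemma \ref{lem:ball}, applied to the new columns, this has conditional probability at most $(CL\varepsilon/\sigma)^R\le e^{-R}$. The claim follows.

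Exclude $\mathcal B$ at each of the $T$ transitions, where now $T$ is bounded independently of $R$. Then $\|u^t_{B_t}\|<\sigma$, so by (a) the term $m$ in the bound for $|V_\ell|$ can be replaced by $R/L^6$. We obtain $q^T\le(M+3+2T)e^{-R}\le e^{-R/2}$, and \eqref{eq:main} follows as before.

Finally, let $F$ be stable. For fixed $m$, the last probability in \eqref{eq:main} tends to zero by stationarity and the triangle inequality. Letting first $R\to\infty$ and then $m\to\infty$ completes the proof.
\end{proof}

The theorem extends to randomized methods, with the same random seed used on $A$ and $A^{(m)}$: apply \eqref{eq:main} for each seed and use Jensen's inequality. It also says what a method must do to beat the greedy threshold with probability bounded away from zero. Resampling a bounded number of the $N$ nodes must change its output by more than the constant $\varepsilon$, again with probability bounded away from zero.

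\section{Examples}

We apply Theorem \ref{thm:main} to two families of methods. In this section constants may depend on $L$ and on the fixed parameters of the method. Table \ref{tab} shows the size of the gap.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
$\lambda$&$1/2$&$1$&$2$&$4$\\\hline
sparsest rule, $\lambda/(1+\lambda)$&$0.333$&$0.500$&$0.667$&$0.800$\\
stable methods, $1-e^{-\lambda}$&$0.393$&$0.632$&$0.865$&$0.982$
\end{tabular}
\caption{Limiting values of $K/R$ for Gaussian data and tolerance $(R/N)^\lambda$.}
\label{tab}
\end{table}

\subsection{Polynomial methods}

\begin{corollary}\label{cor:degree}
Under the assumptions of Theorem \ref{thm:main}, let the entries of $F$ be polynomials in $A$ of degree at most $D=o(R)$, with $\EE\|F\|^2=O(1)$. Then $F$ is stable, and its success probability tends to zero.
\end{corollary}

\begin{proof}
In the Hoeffding decomposition $F=\sum_IF_I$ with respect to the columns \cite[Chapter 8]{OD}, only sets with $|I|\le D$ occur. The transition operator of one step multiplies $F_I$ by $1-|I|/N$. Hence
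\[
\EE\|F(A)-F(A^{(1)})\|^2=\frac2N\sum_I|I|\,\EE\|F_I\|^2\le\frac{2D}N\EE\|F\|^2\to0.\qedhere
\]
\end{proof}

\subsection{Regularized FOCUSS iterations}

Let $\hat A$ be $A$ with a row of ones appended, and let $b=(0,\dots,0,1)^T$. Fix $0<p<1$, a clipping level $\Gamma<\infty$, and parameters $\nu_k>0$ and $\alpha_k\in[0,1]$, all independent of $R$ and $A$. Starting from $y_0=\one/N$, iterate
\begin{align*}
W_k&=N^{-1}\diag\big(\min\{|Ny_k|^{2-p},\Gamma\}\big),\\
y_{k+1}&=\alpha_kW_k\hat A^T(\hat AW_k\hat A^T+\nu_kI)^{-1}b+(1-\alpha_k)y_k .
\end{align*}
For $\Gamma=\infty$ this is the relaxed regularized iteration of \cite{MAB} with regularization parameter $N^{p-1}\nu_k$. There the parameters are chosen from the data.

\begin{corollary}
Let the data be Gaussian, $\kappa<1-e^{-\lambda}$ and $L\ge L_0(\kappa,\lambda)$. For every fixed $k$, with high probability no rule $y$ satisfies $\|y_k-y\|\le\varepsilon\|y\|/2$.
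\end{corollary}

\begin{proof}
Call a sequence of maps $x(A)\in\RR^N$ \emph{regular} if for every $\delta>0$ there are polynomial maps $P$ with $\limsup_R\PP(\|x-P\|>\delta\sqrt N)\le\delta$. We require $P$ to have bounded degree, to commute with permutations of the nodes, and to satisfy $\EE\|P\|^2=O(N)$. By symmetry and Gaussian hypercontractivity \cite[Chapter 11]{OD}, each $P_i$ and its gradient then have bounded moments of every order.

Put $\Phi=\hat A/\sqrt N$. Its norm has bounded moments and is at most $3$ with high probability. Hence regularity is preserved by linear combinations and by $x\mapsto\Phi^T\Phi x$.

It is also preserved by the entrywise operation $(x,z)\mapsto d(x)z$, where $d(t)=\min\{|t|^{2-p},\Gamma\}$ is bounded and Lipschitz. Indeed, approximate first $z$ by $Q$ and then $x$ by $P$. We have
\[
\|d(x)z-d(P)Q\|\le\Gamma\|z-Q\|+C\|x-P\|^{1/2}\|Q\|_{\ell^4},
\]
with $\|Q\|_{\ell^4}=O_P(N^{1/4})$. Each $d(P_i)Q_i$ has a gradient of bounded mean square. Truncating its Hermite expansion at degree $D$ therefore changes it by $O(1/D)$ in mean square.

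Now suppose that $x_k=Ny_k$ is regular, as $x_0=\one$ is. Then $x_{k+1}=\alpha_kd(x_k)z+(1-\alpha_k)x_k$, where $z=\Phi^Tw$ and
\[
\big(\Phi\diag(d(x_k))\Phi^T+\nu_kI\big)w=\sqrt N\,b .
\]
When $\|\Phi\|\le3$, Richardson's iteration for $w$ with step $h=(9\Gamma+\nu_k)^{-1}$ converges from zero at a geometric rate independent of $R$. In terms of $z$ it reads
\[
z\mapsto z-h\big(\Phi^T\Phi(d(x_k)z)+\nu_kz-\one\big).
\]
So $z$ is regular, and hence so is $x_{k+1}$.

Let $F$ be the projection of $x_k/\sqrt N$ onto the unit ball. By regularity and Corollary \ref{cor:degree}, $F$ is stable. If a rule $y$ satisfies $\|y_k-y\|\le\varepsilon\|y\|/2$, then $\|y_k\|\ge1/(2\sqrt K)\ge N^{-1/2}$. In that case $F=y_k/\|y_k\|$, and $F$ succeeds. Theorem \ref{thm:main} gives the claim.
\end{proof}

\section{Conclusions}

For Gaussian data with $N/R$ large and tolerance $(R/N)^\lambda$, we determined to leading order two thresholds for the number of nodes. Rules exist from $R\lambda/(1+\lambda)$ nodes on, and stable methods find them from $R(1-e^{-\lambda})$ nodes on. Requiring non-negative weights changes neither threshold, and greedy selection attains the second.

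Theorem \ref{thm:main} is unconditional, but it does not cover all polynomial-time algorithms. In particular, we have not proved that the simplex method, or unclipped \texttt{FOCUSS} run to convergence, is stable. Whether any efficient algorithm can enter the gap remains open, as do the exact thresholds for moderate $N/R$ and for smooth integrands.

\subsection*{Data availability}
This work uses no data or code.

\begin{thebibliography}{99}
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, Ann. of Math. 194 (2021).
\bibitem{AKJ} S. An, T. Kim, D. James, Optimizing cubature for efficient integration of subspace deformations, ACM Trans. Graph. 27 (2008).
\bibitem{BC} S. Bobkov, G. Chistyakov, Bounds on the maximum of the density for sums of independent random variables, J. Math. Sci. 199 (2014).
\bibitem{DS} K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I, 2001.
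\bibitem{FRGR} A. Fletcher, S. Rangan, V. Goyal, K. Ramchandran, Denoising by sparse approximation: error bounds based on rate-distortion theory, EURASIP J. Appl. Signal Process. (2006).
\bibitem{FKT} D. Foster, H. Karloff, J. Thaler, Variable selection is hard, COLT 2015.
\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan, J. Park, Thresholds versus fractional expectation-thresholds, Ann. of Math. 194 (2021).
\bibitem{GS} D. Gamarnik, M. Sudan, Limits of local algorithms over sparse random graphs, Ann. Probab. 45 (2017).
\bibitem{GZ} D. Gamarnik, I. Zadik, Sparse high-dimensional linear regression. Estimating squared error and a phase transition, Ann. Statist. 50 (2022).
\bibitem{Hay} S. Hayakawa, Convex-geometric error bounds for positive-weight kernel quadrature, arXiv:2605.05705.
\bibitem{HCF} J. Hern\'andez, M. Caicedo, A. Ferrer, Dimensional hyper-reduction of nonlinear finite element models via empirical cubature, Comput. Methods Appl. Mech. Engrg. 313 (2017).
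\bibitem{HS} B. Huang, M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.
\bibitem{MAB} M. Manucci, J. V. Aguado, D. Borzacchiello, Sparse data-driven quadrature rules via $\ell^p$-quasi-norm minimization, arXiv:2012.05264.
\bibitem{MNSZ} E. Mossel, J. Niles-Weed, N. Sun, I. Zadik, A second moment proof of the spread lemma, arXiv:2209.11347.
\bibitem{NOOK} Y. Nakanishi-Ohno, T. Obuchi, M. Okada, Y. Kabashima, Sparse approximation based on a random overcomplete basis, J. Stat. Mech. (2016).
\bibitem{Nat} B. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995).
\bibitem{NSU} S. Neumayer, M. Sch\"afer, T. Ullrich, Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature, arXiv:2610.32699.
\bibitem{OD} R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
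\bibitem{PY} A. Patera, M. Yano, An LP empirical quadrature procedure for parametrized functions, C. R. Math. 355 (2017).
\bibitem{VST} R. Venkataramanan, T. Sarkar, S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, IEEE Trans. Inform. Theory 60 (2014).
\bibitem{Wein} A. Wein, Optimal low-degree hardness of maximum independent set, Math. Stat. Learn. 4 (2022).
\end{thebibliography}

\end{document}
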